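# Nearly Tight Drift Rates for Deterministic Online Stabilization of Unknown Linear Time-Varying Systems over Convex Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast an unknown discrete-time linear time-varying (LTV) system may change before online stabilization becomes impossible. The state is measured, the disturbances are adversarial, and the system matrices move in a known convex compact set of stabilizable models. Let $D$ bound the Frobenius diameter of this set, $p$ the norm of its LQR Riccati solutions, and $N$ the number of states plus inputs. We give an algorithm that needs no disturbance bound, and we prove an input-to-state bound in terms of the model variation. For $N\ge3$, with $p$ and $pD$ above an absolute constant, we then determine the largest average variation per step that deterministic controllers tolerate in the worst case over such sets. It is $1/(p^2\min\{pD,\sqrt N\})$ up to polylogarithmic factors. Its order is exactly $p^{-2}$ for fixed $N$, and exactly $1/(p^3D)$ for $N\ge p^4D^2$. The algorithm attains these rates.

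## I. Introduction

A controller that learns a changing system has to keep pace with the change. We study how much change is too much for the LTV system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\tag{1}$$

with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and adversarial disturbance $w_t$. The models $\theta_t=[A_t\ B_t]$ are unknown members of a known set $\Theta$. Their variation is $\Delta_{[s,t]}=\sum_{\tau=s+1}^t\|\theta_\tau-\theta_{\tau-1}\|_F$.

For **known models**, stability under slow variation is classical [2]. For **unknown models**, adaptive control has long handled variation that is sufficiently small on average [3], [4]. Miller and Shahab [6], [7] strengthened such results to exponential stability and convolution bounds, in particular for single-input single-output plants, without knowledge of the disturbance size.

A more recent approach selects models that are consistent with the data by convex body chasing (CBC) [8]. Yu, Gupta and Wierman [1] extended it to (1). For a polytope $\Theta$ of stabilizable models and a known disturbance bound $W$, they prove

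$$\|x_t\|\le Wc_1\sum_{s=0}^{t-2}c_2^{\Delta_{[s,t-1]}}\rho^{t-s},\qquad \rho=\sqrt{1-1/(2p)},\tag{2}$$

where $p$ bounds the norm of the Riccati solutions on $\Theta$. In their proof, $\ln c_2$ contains the term $54\,n(n+m)p^5$ times a logarithm. Up to that logarithm, the certified variation per step is therefore at most of order $1/(n(n+m)p^6)$.

Since then, Bartos et al. [10] have proved $\ell_2$ stability of a least-mean-squares estimator combined with LQR, for sufficiently small $\Theta$ and summable variation. For constant parameters, Boveiri and Mohajerin Esfahani [11] obtain nearly dimension-free regret under matched uncertainty, and Ho [12] finds the exact minimax peak of a scalar system. Chen and Hazan [13] had earlier shown that transients exponential in the dimension can be unavoidable. To our knowledge, the best possible dependence of the tolerable variation on $p$ has not been determined.

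This paper determines it, together with the dependence on the diameter $D$ of $\Theta$ and on $N=n+m$. Theorem 1 keeps the decay rate in (2), replaces $W$ by the actual disturbances, and gives

$$\ln c_2\le Cp\,\min\{pD,\ \sqrt N\ln(2+pD),\ \dim\Theta\}.$$

It thereby also provides the guarantee beyond bounded-input bounded-output stability that [1] leaves as future work. Theorem 2 gives lower bounds for every deterministic controller, when $p$ and $pD$ exceed an absolute constant. They match Theorem 1 up to constants in fixed dimension and in high dimension, and up to polylogarithmic factors in between. For fixed $D$, the tolerable variation scales as $p^{-2}$ in the first regime and as $p^{-3}$ in the second.

Several ingredients are borrowed. The architecture follows [1], [8], and the relative dead zone goes back to [5]. Treating disturbance-dominated steps separately follows [6]. Two of our selectors adapt tracking arguments from online regression [15]–[17]. The lower bounds use a resisting oracle in the style of [14], [13]. We embed it in systems that limit how quickly a controller can run new experiments, and this produces the third power of $p$.

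**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^\top Px$. We write $z_t=(x_t,u_t)$, $w_{-1}=x_0$ and $a_+=\max\{a,0\}$. Empty sums are zero. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries

### A. Stability and model assumptions

For a stabilizable $\theta=[A\ B]$, let $x^\top P(\theta)x$ be the minimum of $\sum_{t\ge0}\|z_t\|^2$ over the trajectories of $x_{t+1}=\theta z_t$ that start at $x$. Let $K(\theta)$ be the optimal gain. Then $P(\theta)\succeq I$ and

$$\|\theta z\|_{P(\theta)}^2=\|x\|_{P(\theta)}^2-\|z\|^2\qquad\text{for }z=(x,K(\theta)x).\tag{3}$$

We use identity cost matrices, as the analysis in [1] does.

**Definition 1.** A set $\Theta\subset\mathbb R^{n\times(n+m)}$ is *$(p,D,N)$-admissible* if it is convex and compact, $n+m\le N$, its Frobenius diameter is at most $D$, and every $\theta\in\Theta$ is stabilizable with $\|P(\theta)\|\le p$.

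**Assumption 1.** All $\theta_t$ lie in a known $(p,D,N)$-admissible set $\Theta$, whose affine dimension we denote by $d$.

Since $P$ is continuous on stabilizable models, every polytope allowed in [1] is admissible for some $(p,D,N)$. We assume nothing about the disturbances.

### B. Convex body chasing

In CBC, a player receives convex sets one at a time, moves into each, and pays the distance traveled. We use the following result as a black box.

**Fact 1** (Sellke [9]). In any $d$-dimensional normed space there is a deterministic online algorithm whose total movement is at most $d$ times that of the best offline path from the same starting point.

## III. Main Results

Algorithm 1 applies the LQR gain of a hypothesis model. It measures consistency relative to $\|z_t\|$, so it needs no disturbance bound. It changes the hypothesis only when the prediction error exceeds twice the consistency threshold, so every change has size at least $\mu$.

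> **Algorithm 1.** Set $\mu=1/(8p)$ and pick $\hat\theta_0\in\Theta$. For $t=0,1,\dots$:
>
> 1. Apply $u_t=K(\hat\theta_t)x_t$ and observe $x_{t+1}$.
> 2. Form $\mathcal P_t=\{\theta\in\Theta:\|x_{t+1}-\theta z_t\|\le\mu\|z_t\|\}$.
> 3. If $\|x_{t+1}-\hat\theta_tz_t\|>2\mu\|z_t\|$ and $\mathcal P_t\ne\emptyset$, *request* a point $\hat\theta_{t+1}\in\mathcal P_t$ from the selector. Otherwise set $\hat\theta_{t+1}=\hat\theta_t$.

Requests occur only when $z_t\neq0$. One of three selectors is fixed in advance, and each has an associated factor $\chi$.

**(S1) Projection, with $\chi=pD$.** Project $\hat\theta_t$ onto $\mathcal P_t$ in the Frobenius norm.

**(S2) Weighted projection, with $\chi=\sqrt N\ln(2+pD)$.** Take $N=n+m$, $\alpha=1/400$ and $\epsilon=\min\{1,N\mu^2/D^2\}$. Keep an $N\times N$ matrix $M$, initially $I$. On a request, project $\hat\theta_t$ onto $\mathcal P_t$ in the norm $|X|_M=\|XM^{1/2}\|_F$. Then, with $g=z_t/\|z_t\|$, update

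$$M\leftarrow\Big(1-\frac\alpha N\Big)\operatorname{clip}(M+\alpha gg^\top)+\frac{\alpha\epsilon}{N}I.$$

Here clip replaces every eigenvalue above 1 by 1.

**(S3) Restarted CBC, with $\chi=d$.** Run the algorithm of Fact 1 in the affine hull of $\Theta$ with the Frobenius norm. Restart it from its current point whenever its movement since the last restart has reached $2dD$.

### A. Stability Analysis

Write $r_t=\|\hat\theta_{t+1}-\hat\theta_t\|_F$. The first lemma plays the role of the partial-path bound in [1].

**Lemma 1** (Partial-path cost). *Suppose that $\vartheta_\tau\in\mathcal P_\tau$ for $s\le\tau<t$, and let $\Delta$ be the variation of $\vartheta_s,\dots,\vartheta_{t-1}$. Whatever happened before time $s$, each selector satisfies*

$$\sum_{\tau=s}^{t-1}\ln(1+2pr_\tau)\le Cp\chi\,(D+\Delta).$$

The proof is in Appendix A.

**Theorem 1** (Input-to-state bound). *Under Assumption 1, for every initial state, every disturbance sequence and every $t\ge0$, Algorithm 1 guarantees*

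$$\|z_t\|\le c_1\max_{0\le s\le t}\ c_2^{\Delta_{[s,t-1]}}\rho^{t-s}\|w_{s-1}\|,\tag{4}$$

*where*

$$\rho=\sqrt{1-1/(2p)},\qquad c_2=e^{Cp\chi},\qquad c_1=18p^{3/2}(\sqrt p+D)\,c_2^D.$$

*The bound also holds with $\Delta$ computed from any sequence $\vartheta_\tau\in\Theta$ such that $\|\vartheta_\tau-\theta_\tau\|\le1/(16p)$ for all $\tau$.*

*Proof sketch.* We track $\|x_t\|_{P(\hat\theta_t)}$. While the true model is consistent, each step multiplies this quantity by at most $\rho(1+2pr_t)^2$, and Lemma 1 bounds the product. If the true model is inconsistent at some step, the disturbance at that step bounds both $z_t$ and $x_{t+1}$ up to a known factor. It therefore suffices to start the estimate after the last such step. Appendix C gives the full proof, using the lemmas of Appendix B.

Since $\rho\le e^{-1/(4p)}$, we obtain the following.

**Corollary 1** (Persistent variation). *Under Assumption 1, suppose that $\Delta_{[s,t]}\le\Delta_0+\delta(t-s)$ for all $s\le t$, where $\delta\le c/(p^2\chi)$. Then*

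$$\|z_t\|\le c_1c_2^{\Delta_0}\max_{0\le s\le t}e^{-(t-s)/(8p)}\|w_{s-1}\|.$$

In particular, the state decays exponentially in the absence of disturbances, and the $\ell_2$ and $\ell_\infty$ gains are finite. The algorithm does not use $\Delta_0$ or $\delta$.

### B. Lower Bounds

A *controller* is any deterministic rule that maps $x_0,\dots,x_t$ to $u_t$. It may depend on $\Theta$ and on a disturbance bound. We consider model sequences with

$$\Delta_{[s,t]}\le D+\delta(t-s)\qquad\text{for all }s\le t.\tag{5}$$

A *pulse experiment* has $x_0=0$, a disturbance $w_0$ of any prescribed nonzero norm, and $w_t=0$ for $t\ge1$. Call an admissible set *$\delta$-hard* if, for every controller, some sequence in the set obeys (5) and gives

$$\limsup_{t\to\infty}\ t^{-1}\ln\|x_t\|\ge1/p$$

in a pulse experiment.

**Theorem 2** (Lower bounds). *Let $p\ge C$, $pD\ge C$ and $N\ge3$. For each of the following values of $\delta$, there is a $\delta$-hard $(p,D,N)$-admissible polytope.*

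- *(a) $\delta=C/p^2$.*
- *(b) $\delta=C/(p^3D)$, provided that $N\ge p^4D^2$. On this polytope, every controller also has a pulse experiment with a constant model in which $\sup_t\|x_t\|\ge e^{cp^2D^2}\|w_0\|$.*
- *(c) $\delta=C\ln^{19}(pN)\big/\big(p^2\min\{pD,\sqrt N\}\big)$.*

The systems are described in Section IV, and the proof is in Appendix D.

Define the *critical rate* $\delta^*(p,D,N)$ as the supremum of those $\delta$ for which every $(p,D,N)$-admissible set has a controller that keeps the state bounded under (5) and bounded disturbances. Corollary 1, Theorem 2 and $d\le N^2$ give the following.

**Corollary 2** (Critical rate). *Under the hypotheses of Theorem 2,*

$$\frac{c}{\ln(2+pD)}\le\delta^*\cdot p^2\min\{pD,\sqrt N\}\le C\ln^{19}(pN).$$

*Moreover, $c/(N^2p^2)\le\delta^*\le C/p^2$. If $N\ge p^4D^2$, then*

$$\frac{c}{p^3D}\le\delta^*\le\frac{C}{p^3D}.$$

**Corollary 3** (The three constants). *Under the hypotheses of Theorem 2(b), suppose that every admissible set has a controller satisfying (4) with constants $c_1$, $c_2\ge1$ and $\rho\le1$. Then*

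$$\ln c_1\ge cp^2D^2,\qquad \ln c_2\ge cp^2D,\qquad 1-\rho\le1/p.$$

*Proof.* In a pulse experiment, (4) and (5) give $\|x_t\|\le c_1c_2^{D+\delta t}\|w_0\|$. Hardness therefore forces $\delta\ln c_2\ge1/p$. The constant model in Theorem 2(b) gives the bound on $c_1$. The scalar model $A=\sqrt{1-1/p}$, $B=0$ has $P=p$ and forces $\rho\ge\sqrt{1-1/p}$. ∎

In this regime, (S1) attains the optimal orders of $\ln c_2$ and $1-\rho$. It also attains that of $\ln c_1$ when $p^2D^2\ge\ln p$. The argument for $c_2$ applies equally to bounds of the weaker form (2).

**Remark 1.** A controller that is told $\theta_t$ can apply $K(\theta_t)$. By Lemmas 2 and 3 below, $V_t=\|x_t\|_{P(\theta_t)}$ then obeys

$$V_{t+1}\le(1+2p\|\theta_{t+1}-\theta_t\|)(\rho V_t+\sqrt p\|w_t\|).$$

Such a controller tolerates $\delta=c/p^2$ in every dimension. Up to logarithms, $\min\{pD,\sqrt N\}$ is therefore the price of not knowing the model.

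### C. Implementation

When $\Theta$ is a polytope, each step of (S1) or (S2) needs at most one second-order cone program of fixed size and one Riccati solution. Selector (S2) also needs an eigendecomposition. Neither stores past data. Selector (S3) stores at most $16pdD+1$ requests between restarts, and its guarantee assumes that the algorithm of Fact 1 is executed exactly.

## IV. Examples

We describe the three systems behind Theorem 2. The last two contain a slowly unstable block

$$\xi_{t+1}=\lambda\xi_t+h(I-\beta S)v_t,\qquad \xi_t,v_t\in\mathbb R^q,\tag{6}$$

where $h=1/H$ for an integer $H\ge2$. For an integer $k\ge1$, the unknown matrix $S$ lies in the convex set

$$\mathcal S=\{S\in\mathbb R^{q\times q}:\|S\|\le1,\ \|S\|_F\le\sqrt k\}.$$

### A. Example 1: Parametric resonance

This is a version of the classical rotating example of an unstable system whose frozen models are stable. Identify $\mathbb R^2$ with $\mathbb C$, take $m=1$ and $B=0$, and let

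$$Ax=(1-h)e^{i\phi}x+b\bar x,\qquad |b|\le2h,\quad \sin\phi=8h,\quad 0<h\le1/8.$$

The varying parameter is $b\in\mathbb C$.

### B. Example 2: Input delay

Take $\lambda=8^{1/H}$, $\beta=1/2$ and $q=kH+k+1$. With weights $\omega_i=\max\{1/i,H^{-1/2}\}$, add states $y^1,\dots,y^H\in\mathbb R^q$ that obey

$$y^i_{t+1}=\frac{\omega_i}{\omega_{i+1}}y^{i+1}_t\quad(i<H),\qquad y^H_{t+1}=\omega_Hu_t,\qquad v_t=y^1_t.$$

Thus $y_t^i=\omega_iv_{t+i-1}$ and $v_{t+H}=u_t$. To cancel $\xi$, the controller must solve a linear system with the unknown matrix $I-S/2$. The delay allows one adaptive round of experiments every $H$ steps. We show that an adversary can limit the progress to a factor 2 per round, while the unstable block grows by a factor 8.

### C. Example 3: A chain of lags

Example 2 needs a dimension polynomial in $p$. To reduce it, we replace the delay by a short low-pass filter. For integers $L\ge9$ and $J\ge1$, take

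$$\lambda=1+h/L,\qquad \beta=1-1/(16L^2),\qquad k=JL+1,\qquad q=2k.$$

With $y^0_t=u_t$, add states $y^1,\dots,y^L\in\mathbb R^q$ and $\sigma\in\mathbb R$ that obey

$$y^i_{t+1}=(1-h)y^i_t+hy^{i-1}_t,\qquad \sigma_{t+1}=(1-h)\sigma_t.$$

The nominal system has $v_t=y^L_t$. This signal is so smooth that, up to a tiny error, it enters only $L$ new directions every $H$ steps. The adversary removes that error by a tiny additional drift, and uses $\sigma$ to record the size of recent signals.

## V. Concluding remarks

For convex model sets and deterministic controllers, we have located the worst-case critical variation rate up to polylogarithmic factors, and up to constants in fixed and in high dimension. In high dimension, projection with a dead zone followed by certainty-equivalent LQR is order-optimal.

Three questions remain open. The first is the logarithmic gap in intermediate dimensions, where we have not optimized the exponent 19. The second is whether randomization helps against an oblivious adversary. The third is the critical rate under a pointwise speed limit. Corollary 1 covers that setting, but the sequences constructed for Theorem 2(b) and (c) have occasional jumps.

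## Appendix

### A. Proof of Lemma 1

Without a request, $r_\tau=0$. On a request, the two thresholds in Algorithm 1 give

$$r_\tau\ge\|(\hat\theta_{\tau+1}-\hat\theta_\tau)g\|\ge\mu,\qquad g=z_\tau/\|z_\tau\|.\tag{7}$$

**Selector (S1).** Since $\vartheta_\tau\in\mathcal P_\tau$, the projection inequality gives

$$\|\hat\theta_{\tau+1}-\vartheta_\tau\|_F^2\le\|\hat\theta_\tau-\vartheta_\tau\|_F^2-r_\tau^2.$$

Replacing $\vartheta_\tau$ by $\vartheta_{\tau+1}$ raises the left side by at most $2D\|\vartheta_{\tau+1}-\vartheta_\tau\|_F$. Hence $\sum r_\tau^2\le D^2+2D\Delta$. By (7),

$$\sum\ln(1+2pr_\tau)\le\frac{2p}{\mu}\sum r_\tau^2\le16p^2D(D+2\Delta).$$

**Selector (S2).** The update preserves $\epsilon I\preceq M\preceq I$. Define

$$\Psi=\frac{|\vartheta_\tau-\hat\theta_\tau|_M^2}{\mu^2},\qquad f=\operatorname{tr}M-\ln\det M-N,\qquad \varphi(\Psi)=2\sqrt{10N(10N+\Psi)}.$$

We claim that a request lowers $\varphi(\Psi)+f$ by at least $2\alpha$, with $\vartheta_\tau$ held fixed. Put $\nu=g^\top M^{-1}g$, and mark updated quantities by $+$.

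Since $\|Xg\|^2\le\nu|X|_M^2$, (7) shows that the projection lowers $\Psi$ by at least $1/\nu$. Both $\vartheta_\tau$ and $\hat\theta_{\tau+1}$ lie in $\mathcal P_\tau$, so $\|(\vartheta_\tau-\hat\theta_{\tau+1})g\|\le2\mu$. Adding $\alpha gg^\top$ therefore raises $\Psi$ by at most $4\alpha$. Clipping does not raise it. Using $\epsilon D^2/\mu^2\le N$,

$$\Psi^+\le\Big(1-\frac\alpha N\Big)\Big(\Psi-\frac1\nu+4\alpha\Big)+\alpha\le\Psi-\frac{\alpha\Psi}N-\frac1{2\nu}+5\alpha.$$

Adding $\alpha gg^\top$ changes $f$ by $\alpha-\ln(1+\alpha\nu)$. Clipping does not raise $f$, because $a-\ln a$ increases for $a\ge1$. The final averaging does not raise the trace, and it lowers $\ln\det M$ by at most $-N\ln(1-\alpha/N)\le2\alpha$. Thus

$$f^+\le f+3\alpha-\ln(1+\alpha\nu).$$

The function $\varphi$ is concave, with $\varphi'(\Psi)=\sqrt{10N/(10N+\Psi)}\le1$. So $\varphi(\Psi)+f$ changes by at most

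$$8\alpha-\ln(1+\alpha\nu)-\varphi'(\Psi)\Big(\frac{\alpha\Psi}N+\frac1{2\nu}\Big).$$

If $\nu\ge20$, the logarithm is at least $\ln1.05\ge10\alpha$. If $\nu<20$, then $1/(2\nu)>10\alpha$, and the last product is at least $(\alpha/N)\sqrt{10N(10N+\Psi)}\ge10\alpha$. This proves the claim.

As a function of $\sqrt\Psi$, $\varphi$ is $2\sqrt{10N}$-Lipschitz. Since $M\preceq I$, we have $\sqrt\Psi\le D/\mu$, and $\sqrt\Psi$ is $1/\mu$-Lipschitz in $\vartheta_\tau$. Also $0\le f\le N\ln(1/\epsilon)\le\sqrt ND/\mu$. The number of requests is therefore at most

$$\frac{2\sqrt{10N}(D+\Delta)+\sqrt ND}{2\alpha\mu}\le Cp\sqrt N(D+\Delta).$$

Each request contributes at most $\ln(1+2pD)\le2\ln(2+pD)$.

**Selector (S3).** A run between restarts moves at most $2dD+D\le3dD$. Consider a completed run whose requests all occur in $[s,t)$. Let $R\ge2dD$ be its movement, and let $\Delta'$ be the variation of $\vartheta$ between its first and last requests.

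An offline player can jump to $\vartheta$ and then follow it. Fact 1 gives $R\le d(D+\Delta')\le R/2+d\Delta'$, so $R\le2d\Delta'$. At most two other runs have requests in $[s,t)$. Hence $\sum r_\tau\le6dD+2d\Delta$, and $\ln(1+2pr_\tau)\le2pr_\tau$ finishes the proof. ∎

### B. Auxiliary results

**Lemma 2** (One step). *Let $P=P(\theta)$ satisfy $\|P\|\le p$. Put $z=(x,K(\theta)x)$ and $V=\|x\|_P$. For every vector $e$,*

$$\|\theta z+e\|_P\le\sqrt{V^2-\|z\|^2/2}+\sqrt p\Big(\|e\|-\frac{\|z\|}{4p}\Big)_+,$$

*and the first term is at most $\rho V$. Moreover, if $\|\theta'-\theta\|\le1/(4p)$, then $\theta'$ is stabilizable and $P(\theta')\preceq2P$.*

*Proof.* The case $x=0$ is immediate. Otherwise $\|z\|\le V\le\sqrt p\|z\|$, which gives the bound $\rho V$ and

$$\sqrt{V^2-\|z\|^2/2}-\sqrt{V^2-\|z\|^2}\ge\frac{\|z\|^2}{4V}\ge\frac{\|z\|}{4\sqrt p}.$$

Combine this with (3) and $\|e\|_P\le\sqrt p\|e\|$. For the last claim, apply $K(\theta)$ to $\theta'$, so that $e=(\theta'-\theta)z$. Then $V^2$ drops by at least $\|z\|^2/2$ at each step, and the total cost is at most twice the initial value of $V^2$. ∎

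The next lemma takes the place of the perturbation estimates from [18] used in [1]; see also [19] for related bounds. It needs no smallness condition.

**Lemma 3** (Change of model). *If $\theta,\theta'$ are stabilizable and $\|P(\theta')\|\le p$, then for all $x$,*

$$\|x\|_{P(\theta')}\le(1+2p\|\theta'-\theta\|)\,\|x\|_{P(\theta)}.$$

*Proof.* Let $(z_j)$ be the optimal trajectory of $\theta$ from $x$, and let $e_j=(\theta'-\theta)z_j$. Define $y_0=0$, $\zeta_j=(y_j,K(\theta')y_j)$ and $y_{j+1}=\theta'\zeta_j+e_j$. Then $(z_j+\zeta_j)$ is a trajectory of $\theta'$ from $x$. With $P'=P(\theta')$, (3) gives

$$\|y_j\|_{P'}^2-\|\zeta_j\|^2=\|y_{j+1}-e_j\|_{P'}^2\ge\|y_{j+1}\|_{P'}^2-2p\|\zeta_{j+1}\|\|e_j\|.$$

Sum over $j<T$ and use $\|y_T\|_{P'}\ge\|\zeta_T\|$ to get

$$\sum_{j\le T}\|\zeta_j\|^2\le2p\sum_{j<T}\|\zeta_{j+1}\|\|e_j\|.$$

Cauchy–Schwarz and $T\to\infty$ yield $\|\zeta\|_{\ell_2}\le2p\|e\|_{\ell_2}\le2p\|\theta'-\theta\|\|z\|_{\ell_2}$. Finally, $\|x\|_{P'}\le\|z+\zeta\|_{\ell_2}$ and $\|z\|_{\ell_2}=\|x\|_{P(\theta)}$. ∎

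**Lemma 4** (Hidden chain). *Consider a deterministic closed loop in which $S$ enters only through (6), with $0<\beta<1$ and $\xi_{t_0}\ne0$. Suppose that, for any $S\in\mathcal S$, the epoch $t_0\le t<t_0+T$ splits into at most $k$ consecutive rounds with the following properties.*

- *If round $j$ starts at time $t$, then this fact and a subspace $U_j$ are determined by the history before $\xi_{t+1}$ is generated.*
- *The subspaces are increasing, $\dim U_j\le q-k-1$, and $v_t\in U_j$ throughout round $j$.*

*Then some $S\in\mathcal S$, held constant over the epoch, gives*

$$\|\xi_{t_0+T}\|\ge\sqrt{1-\beta^2}\,\beta^k\lambda^T\|\xi_{t_0}\|.$$

*Proof.* Put $a_0=\xi_{t_0}/\|\xi_{t_0}\|$. When round $j$ starts, choose a unit vector $a_j$ orthogonal to $U_j$ and to $a_0,\dots,a_{j-1}$. The dimension bound allows this. Run the round with

$$S_j=\sum_{i=1}^ja_ia_{i-1}^\top\in\mathcal S.$$

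For $j\ge2$, the matrices $S_j$ and $S_{j-1}$ agree on $U_{j-1}$, because $a_{j-1}\perp U_{j-1}$. By induction, the trajectory through round $j$ is the one that the constant matrix $S_j$ would have produced.

Let $\ell\le k$ be the last round. Set $S=S_\ell$ and $a=\sum_{i=0}^\ell\beta^{\ell-i}a_i$. Then $(I-\beta S)^\top a=a_\ell$, which is orthogonal to every $v_t$ in the epoch. Hence

$$a^\top\xi_{t_0+T}=\lambda^Ta^\top\xi_{t_0}=\lambda^T\beta^\ell\|\xi_{t_0}\|.$$

The claim follows from $\|a\|\le(1-\beta^2)^{-1/2}$. ∎

The last lemma is a standard interpolation estimate. Write $\nabla f(s)=f(s+1)-f(s)$.

**Lemma 5.** *Let $t_1<\dots<t_L<t$ be integers. If a vector sequence $f$ vanishes at $t_1,\dots,t_L$, then*

$$\|f(t)\|\le\frac{(t-t_1)^L}{L!}\max_{t_1\le s\le t-L}\|\nabla^Lf(s)\|.$$

*Proof.* Take integer nodes $s_0<\dots<s_L$ and an integer $b\in(s_0,s_L)$ that is not a node. Divided differences satisfy

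$$(s_L-s_0)f[s_0,\dots,s_L]=(b-s_0)f[s_0,\dots,s_{L-1},b]+(s_L-b)f[b,s_1,\dots,s_L].$$

By induction on $s_L-s_0$, each divided difference is a convex combination of those on consecutive integers in $[s_0,s_L]$. These equal $\nabla^Lf(s)/L!$. Apply this to $f[t_1,\dots,t_L,t]=f(t)/\prod_i(t-t_i)$. ∎

### C. Proof of Theorem 1

Fix a sequence $\vartheta_\tau\in\Theta$ with $\|\vartheta_\tau-\theta_\tau\|\le\mu/2$. The choice $\vartheta_\tau=\theta_\tau$ is allowed. Call step $\tau$ *consistent* if $\vartheta_\tau\in\mathcal P_\tau$, and put $V_\tau=\|x_\tau\|_{P(\hat\theta_\tau)}$.

**Consistent steps.** Let $e=x_{\tau+1}-\hat\theta_\tau z_\tau$. Since $\mathcal P_\tau\ne\emptyset$, either there is no request and $\|e\|\le2\mu\|z_\tau\|$, or $\hat\theta_{\tau+1}\in\mathcal P_\tau$ and $\|e\|\le(\mu+r_\tau)\|z_\tau\|$. In both cases,

$$\big(\|e\|-\|z_\tau\|/(4p)\big)_+\le r_\tau V_\tau.$$

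Lemmas 2 and 3, together with $\rho\ge1/\sqrt2$, give

$$V_{\tau+1}\le(1+2pr_\tau)(\rho+\sqrt p\,r_\tau)V_\tau\le\rho(1+2pr_\tau)^2V_\tau.\tag{8}$$

**Inconsistent steps.** Here

$$\mu\|z_\tau\|<\|x_{\tau+1}-\vartheta_\tau z_\tau\|\le\|w_\tau\|+\tfrac\mu2\|z_\tau\|.$$

Thus $\|z_\tau\|\le16p\|w_\tau\|$ and $\|x_{\tau+1}-\vartheta_\tau z_\tau\|\le2\|w_\tau\|$. By (3), $\|\hat\theta_\tau z_\tau\|\le V_\tau\le\sqrt p\|z_\tau\|$. It follows that $\|\vartheta_\tau z_\tau\|\le(\sqrt p+D)\|z_\tau\|$, and so

$$\|x_{\tau+1}\|\le18p(\sqrt p+D)\|w_\tau\|.\tag{9}$$

**Combining the two cases.** Given $t$, let $s\in\{0,\dots,t\}$ be the smallest index such that steps $s,\dots,t-1$ are all consistent. If $s\geq1$, then (9) holds at $\tau=s-1$. If $s=0$, the same inequality holds because $w_{-1}=x_0$. By (8) and Lemma 1,

$$\|z_t\|\le V_t\le\rho^{t-s}e^{Cp\chi(D+\Delta_{[s,t-1]})}\sqrt p\,\|x_s\|.$$

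Substituting (9) proves (4). ∎

### D. Proof of Theorem 2

**Reduction to convex sets.** In each example we choose parameters so that the family $\Theta_0$ of Section IV is $(p/2,D/2,N)$-admissible. Let $\Theta$ be a polytope that contains the Frobenius $1/(4p)$-neighborhood of $\Theta_0$ and lies in its $1/(2p)$-neighborhood. By Lemma 2, applied with $p/2$, and by $pD\ge2$, this polytope is $(p,D,N)$-admissible.

In Examples 2 and 3, we place $w_0$ in the $\xi$ block, so that $\|\xi_1\|=\|w_0\|$. Epochs start at time 1. The state $x_1$ does not depend on $S$, so at time 0 we use the matrix $S$ of the first epoch.

**Part (a).** Take $h=4/p$ in Example 1. For a frozen $A$, let

$$Q(x)=\det[x,Ax]=8h(1-h)|x|^2+\operatorname{Im}(b\bar x^2).$$

Then $5h|x|^2\le Q(x)\le10h|x|^2$. Also $Q(Ax)=(\det A)Q(x)$, where $\det A=(1-h)^2-|b|^2\in(0,1-h]$. Hence $\sum_t|A^tx|^2\le2|x|^2/h$, which means $\|P\|\le p/2$. The diameter is $4\sqrt2h\le D/2$.

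Choose $b_t=2he^{i(2t+1)\phi}$ and $w_0=|w_0|e^{i\phi}$. Substitution shows that

$$x_t=|w_0|(1+h)^{t-1}e^{it\phi}\qquad(t\ge1).$$

The growth rate is $\ln(1+4/p)\ge1/p$. The variation per step is $\sqrt2\,|b_{t+1}-b_t|=32\sqrt2h^2\le C/p^2$.

**Part (b).** We first analyze Example 2 for general $H$ and $k$. Its diameter is at most $\sqrt k/H$, and $n+m=(H+2)q\le4kH^2$.

*Riccati bound.* Fix $S$ and put $G=I-S/2$, so that $\|G\|\le3/2$ and $\|G^{-1}\|\le2$. Start from a state of norm 1. Since $\omega_i\ge H^{-1/2}$, we have $\sum_{t<H}\|v_t\|^2\le H$, and so $h\sum_{t<H}\|v_t\|\le1$. Therefore $\|\xi_t\|\le20$ for $t\le H$.

The vector $\xi_H$ is determined by the initial state. For $0\le t<H$, apply the constant input

$$u_t=-\lambda^H\Big(h\sum_{i=0}^{H-1}\lambda^i\Big)^{-1}G^{-1}\xi_H,$$

and apply zero afterwards. This input has norm at most 320. It keeps $\|\xi_t\|\le C$, and the whole state vanishes from time $2H$ on. Since $\sum_i\omega_i^2\le3$, the delay states cost at most $3\sum_t\|v_t\|^2\le CH$. Thus $\|P\|\le C_0H$ for an absolute constant $C_0\ge1$.

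*Growth.* Use epochs of $kH$ steps, each divided into $k$ rounds of $H$ steps. At the start of round $j$, all its signals $v_t$ are already stored in the delay line. Let $U_j$ be the span of the signals of rounds $1,\dots,j$ of the epoch. Then $\dim U_j\le kH=q-k-1$.

Lemma 4 supplies a matrix $S$ for each epoch that multiplies $\|\xi\|$ by at least $\frac{\sqrt3}2\,4^k\ge e^k$. The growth rate is therefore at least $1/H$. The model changes only between epochs, by at most $\sqrt k/H$. When $\sqrt k/H\le D$, (5) holds with

$$\delta=\frac1{H^2\sqrt k}.\tag{10}$$

*Parameters.* Take $H=\lfloor p/(2C_0)\rfloor$ and $k=\lfloor D^2H^2/4\rfloor$. For large $p$ and $pD$, we have $H\ge2$ and $k\ge\max\{1,cp^2D^2\}$. The Riccati bound is at most $p/2$, the diameter is at most $D/2$, and $n+m\le p^4D^2$. Equation (10) gives $\delta\le C/(p^3D)$. Keeping the first epoch's matrix forever gives a constant model with $\|x_{1+kH}\|\ge e^k\|w_0\|$.

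**Part (c).** Put

$$\chi_0=\min\{pD,\sqrt N\},\qquad \eta=\frac1{p^2N},\qquad L=\lceil\log_2(32/\eta^2)\rceil.$$

Then $9\le L\le C\ln(pN)$. We use Example 3.

*Riccati bound.* Fix $S$ and put $G=I-\beta S$, so that $\|G\|\le2$ and $\|G^{-1}\|\le16L^2$. With $\gamma=L/(L+1)$, define

$$\zeta=\xi+G\sum_{i=1}^L\gamma^{L+1-i}y^i.$$

Substitution in the nominal dynamics gives $\zeta_{t+1}=\lambda\zeta_t+h\gamma^LGu_t$. The feedback $u_t=-2L^{-1}\gamma^{-L}G^{-1}\zeta_t$ gives $\zeta_{t+1}=(1-h/L)\zeta_t$.

From a state of norm 1, we have $\|\zeta_0\|\le3\sqrt L$. Hence $\|\zeta\|_{\ell_2}\le3L\sqrt H$ and, since $\gamma^{-L}\le e$, $\|u\|_{\ell_2}\le CL^2\sqrt H$. Each lag satisfies

$$\|y^i\|_{\ell_2}\le\|y^{i-1}\|_{\ell_2}+\sqrt H\|y^i_0\|.$$

Thus $\|y^i\|_{\ell_2}\le CL^2\sqrt H$ and $\|\xi\|_{\ell_2}\le CL^3\sqrt H$. Also $\|\sigma\|_{\ell_2}\le\sqrt H$. It follows that $\|P\|\le C_1L^6H$ for an absolute constant $C_1\ge1$.

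*The adversary.* Use epochs of $JH$ steps. Each epoch starts its first round, which may be empty, with $U=\{0\}$. At each time $t\ge1$, once $u_t$ has been chosen, do the following.

1. If $\operatorname{dist}(y^L_t,U)>\frac\eta4\|z_t\|$, enlarge $U$ to include $y^L_t$ and start a new round.
2. Update $\xi$ by (6), with $v_t$ the orthogonal projection of $y^L_t$ onto $U$.
3. Update the lags nominally, and set $\sigma_{t+1}=(1-h)\sigma_t+\frac\eta2\|z_t\|$.

The resulting state differs from the nominal successor by a vector $e_t$. Its $\xi$ component is $hG(v_t-y^L_t)$ and its $\sigma$ component is $\frac\eta2\|z_t\|$, so $\|e_t\|\le\eta\|z_t\|$. Add the matrix $E_t=e_tz_t^\top/\|z_t\|^2$ to the nominal model, with $E_t=0$ if $z_t=0$ or $t=0$. This realizes the trajectory in (1) with no disturbance after time 0. Since $\|E_t\|_F\le\eta\le1/(4p)$, the perturbed model lies in $\Theta$.

*Counting rounds.* We have $\sigma_1=0$, and $\sigma$ stays nonnegative. For $1\le s<t\le s+H$,

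$$\|z_t\|\ge\sigma_t\ge(1-h)^{H-1}\tfrac\eta2\|z_s\|\ge\tfrac\eta8\|z_s\|.\tag{11}$$

Iterating $\nabla y^i=h(y^{i-1}-y^i)$ gives $\|\nabla^Ly^L_s\|\le(2h)^L\|z_s\|$.

Suppose that one epoch has enlargements at times $t_1<\dots<t_L<t\le t_1+H$. Let $f(s)$ be the component of $y^L_s$ orthogonal to the subspace held just before time $t$. It vanishes at $t_1,\dots,t_L$. Lemma 5, (11) and $L!\ge4^L$ yield

$$\|f(t)\|\le\frac{2^L}{L!}\cdot\frac8\eta\|z_t\|\le2^{-L}\frac8\eta\|z_t\|\le\frac\eta4\|z_t\|.$$

This contradicts the enlargement at time $t$. An epoch therefore has at most $JL$ enlargements. It has at most $k$ rounds, and $\dim U\le k-1=q-k-1$.

*Growth.* Lemma 4 now applies. We have $\lambda\ge e^{h/(2L)}$, $\beta\ge e^{-1/(8L^2)}$, $k\le2JL$ and $\sqrt{1-\beta^2}\ge1/(4L)$. If $J\ge8L^2$, each epoch multiplies $\|\xi\|$ by at least

$$\frac{e^{J/(4L)}}{4L}\ge e^{J/(8L)}.$$

The growth rate is then at least $1/(8LH)$.

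The nominal family has diameter at most $2\sqrt k/H$, and $E_t$ varies by at most $2\eta$ per step. When $2\sqrt k/H\le D$, (5) holds with

$$\delta=\frac{2\sqrt k}{JH^2}+2\eta.\tag{12}$$

*Parameters.* Let $C_2\ge16C_1$ be a large absolute constant. First suppose that $p\ge4C_1L^6$ and $\chi_0\ge C_2L^8$. Take

$$H=\Big\lfloor\frac p{2C_1L^6}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac N{6L^2},\frac{D^2H^2}{32L}\Big\}\Big\rfloor.$$

Then $H\ge2$ and $J\ge c\chi_0^2/L^{13}\ge8L^2$. The Riccati bound is at most $p/2$, and the diameter is at most $D/2$. Also $n+m=2k(L+2)+1\le6JL^2\le N$, and $1/(8LH)\ge1/p$. Since $\eta\le1/(H^2J)$, (12) gives

$$\delta\le\frac{C\sqrt L}{H^2\sqrt J}\le\frac{CL^{19}}{p^2\chi_0}.$$

Two cases remain. If $\chi_0<C_2L^8$, part (a) already gives the claim.

If $\chi_0\ge C_2L^8$ and $p<4C_1L^6$, then $\min\{D,\sqrt N\}\ge\chi_0/p\ge4$. Use Example 2 with $H=2$ and $k=\lfloor\min\{D^2,N\}/16\rfloor\ge1$. This family is $(p/2,D/2,N)$-admissible, and its growth rate is at least $1/2$. By (10),

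$$\delta\le\frac{Cp}{\chi_0}\le\frac{CL^{18}}{p^2\chi_0}.$$

This completes the proof. ∎
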